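\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wo}{W_{\mathrm{out}}}
\newcommand{\LN}{\mathrm{LN}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Rare Implies Far: Global Convergence of Gradient Descent\\ for General Neural Network Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
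\maketitle

\begin{abstract}
For a sufficiently wide analytic neural network, the parameters at which gradient descent (GD) can stall form a null set. This does not give global convergence, because a trajectory may approach a null set. We prove a quantitative replacement, a dimension-free reverse Gaussian isoperimetric inequality: if a holomorphic map is small with probability $e^{-E}$ at a slightly complexified Gaussian point, then the set where it is small lies at distance about $\sqrt E$ from the real Gaussian point. We deduce that GD converges linearly to zero loss for a broad family of fixed-depth architectures, including pre-normalized multi-layer transformers with ordinary softmax attention. All layers are trained, and the initialization is either standard or a Gaussian perturbation of arbitrary spectrally bounded weights. For nondegenerate inputs and bounded sequence length, a width nearly linear in the number of tokens suffices. The proof does not compare the network with its linearization. Attention patterns, gates and narrow subnetworks may change arbitrarily, and we exhibit a covered network whose features move by a constant amount at every large width.
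\end{abstract}

\tableofcontents

\section{Introduction}

Gradient descent routinely drives the training loss of a large neural network to zero, although this loss is nonconvex and has suboptimal stationary points. An explanation should cover heterogeneous architectures, ordinary initializations, and widths comparable to the size of the dataset.

Most convergence proofs show that the neural tangent kernel (NTK), or the matrix of last-layer features, hardly changes during training \cite{jacot,du,allenzhu,nguyen}. For deep networks with standard initialization, this approach needs a width at least quadratic in the sample size. It also needs every module to stay nearly frozen. Softmax attention with finitely many heads need not do so at any width.

Wang \cite{wang} proposed a different starting point. For general analytic architectures with one block of linear width, the network Jacobian has full rank outside a null set. Stationary points outside that set are global minimizers, and GD reaches the neighbourhood of a stationary point. As \cite{wang} observes, these facts do not combine, since the iterates may approach the null set from outside. Global convergence is left open there.

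We study how \emph{far} the degenerate set is from the initialization. Measure alone cannot decide this: a fine lattice is null and is close to every point. We show that for the sublevel sets of a holomorphic map, measure does decide it. Global convergence thereby reduces to a large-deviation estimate at one random point, which can be proved block by block. Our contributions are the following:
\begin{itemize}
\item We prove that rare sublevel sets of holomorphic maps are far from a Gaussian point (Theorem~\ref{thm:far}). The number of parameters enters only through its logarithm, and no network structure is assumed.
\item We obtain a Polyak--\L{}ojasiewicz (PL) inequality on a ball of nearly optimal radius, simultaneously for all attention patterns (Theorem~\ref{thm:PL}).
\item As our main theorem, we prove linear convergence of GD to a global minimizer at nearly linear width (Theorem~\ref{thm:main} and Corollary~\ref{cor:standard}). It covers feedforward, convolutional and transformer networks, and arbitrary backbones below one wide layer with an input skip connection (Example~\ref{ex:models}).
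\item We show that the theorem includes trajectories that are not lazy (Proposition~\ref{prop:nonlazy}).
\end{itemize}

\section{Related Work}

\textbf{Convergence of Neural Networks.} With $N$ samples, the width sufficient for deep networks was reduced from large powers of $N$ \cite{du,allenzhu,zougu} to $N^3$ \cite{nguyen}, and to $N^2$ for pyramidal networks with LeCun initialization \cite{nguyenmondelli}. Smaller widths are available for two-layer models \cite{oymak,song}, for particular scaled residual networks \cite{gulcu}, and under specially enlarged initializations \cite{nguyen,nguyenmondelli,bombari}. Nearly linear width is known to give a well-conditioned kernel \emph{at} initialization \cite{tight,banerjee}. Closest in spirit to our argument is the work of Tsipory et al.\ \cite{tsipory}, who transfer a large-deviation bound at initialization to later times by a change of measure. Their argument requires Langevin noise. For deep feedforward networks it reaches a positive loss floor at width $\tilde\Omega(N^2)$. We take the reduction to the readout gradient from \cite{nguyen}. The passage from a local PL inequality to convergence is standard \cite{oymak,liu}.

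\textbf{Transformers and Feature Learning.} Global convergence for one-layer transformers at quadratic width is proved in \cite{wu}. Attention with finitely many heads and the usual scaling does not have the Gaussian limit on which NTK theory rests \cite{hron}. Mean-field and maximal-update analyses let all neurons move, but their general optimality results assume that training converges \cite{chizatbach,petit,chen}.

\textbf{Neighbourhoods of Analytic Sets.} Classical upper bounds for tubes around algebraic sets depend on powers of the ambient dimension \cite{lotz}. Kane's bound on Gaussian surface area \cite{kane} is dimension-free, but concerns hypersurfaces. Klartag \cite{klartag} gives \emph{lower} bounds for Gaussian tubes around complex-analytic sets. Our upper bound combines two classical ideas: the monotonicity formula of Lelong and Huisken, localized as in \cite{ecker}, and Chern--Levine--Nirenberg estimates \cite{cln,bt}, which we apply on random sections.

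\section{Preliminary}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The entrywise $k$th power of a matrix is $A^{\circ k}$. For Hermitian $A$, $e_j(A)$ is the $j$th elementary symmetric function of its eigenvalues. The centering projection is $\Pi=I-\one\one^\top/n$. A standard complex Gaussian vector has independent coordinates with density $\pi^{-1}e^{-|z|^2}$. For a smooth real function $\phi$ of complex variables, put $\cH\phi=(\partial^2\phi/\partial\bar z_a\partial z_b)_{a,b}$, so that $\Delta\phi=4\tr\cH\phi$. The function is \emph{plurisubharmonic} (psh) if $\cH\phi\succeq0$.

\subsection{Regular Domains}

Activations such as $\tanh$ have complex singularities, so we need a quantitative description of the region where a network is holomorphic.

\begin{definition}[Regular Domain]
Let $B\ge1$. A pair $(\Omega,\rho)$ is $B$-regular if $\Omega\subseteq\CC^P$ is open, $\rho:\Omega\to[0,\infty)$ is smooth and psh, $\Delta\rho\le B$, and $\{\rho\le4\}$ is compact. Its core is $\Omega_0=\{\rho\le1/2\}$.
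\end{definition}

For example, $\rho=\|z\|^2/(4P)$ makes the ball $\|z\|^2<20P$ a $1$-regular domain. Our networks will admit domains with $B$ logarithmic in the width.

\subsection{Rare Sublevel Sets Are Far}

\begin{theorem}[Rare Implies Far]
\label{thm:far}
There are absolute constants $C_1,C_2$ with the following property. Let $(\Omega,\rho)$ be $B$-regular and let $u:\Omega\to\CC^m$ be holomorphic. Let $\Lambda\ge1$ be such that $P$, $B$, $\sup_\Omega\|u\|$ and $\sup_\Omega\|Du\|_F$ are at most $e^\Lambda$. Put
$$
s=\frac1{C_1B\Lambda},\qquad Z=\theta^0+s\zeta,
$$
where $\theta^0\sim\mathcal N(\bar\theta,I_P)$ is real with arbitrary mean, and $\zeta$ is an independent standard complex Gaussian. Suppose that, for some $E\ge0$,
\begin{equation}
\label{eq:rare}
\EE\big[\one_\Omega(Z)\,e^{-\|u(Z)\|^2/2}\big]\le e^{-E}.
\end{equation}
Then, for all $R,\kappa\ge0$,
$$
\PP\big(\exists\,\theta\in\Omega_0:\ \|\theta-\theta^0\|\le R,\ \|u(\theta)\|\le\kappa\big)
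\le\exp\Big(C_2\Lambda+\kappa^2+\frac{\Lambda R^2}{s^2}-\frac{E}{8\Lambda}\Big).
$$
\end{theorem}

When $E\gg\Lambda^2$, the map therefore stays large up to distance of order $\sqrt E/(B\Lambda^2)$. The scale $\sqrt E$ cannot be improved. For $u(z)=(z_1,\dots,z_m)$ and $\bar\theta=0$, we have $E\asymp m$, and the zero set is at distance about $\sqrt m$. The theorem allows polynomially large derivatives, so it is not a Lipschitz estimate. Its proof is in Appendix~\ref{app:far}.

\section{Convergence Theory}

We describe the setup in Section~\ref{sec:setup}, the assumptions in Section~\ref{sec:assumptions}, and examples in Section~\ref{sec:examples}. The main theorem is in Section~\ref{sec:main}.

\subsection{Training Setup}
\label{sec:setup}

We list all tokens of all training sequences together. Without a sequence structure, a token is a sample.

\begin{assumption}[Data]
\label{as:data}
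The tokens $x_1,\dots,x_M\in\RR^d$ are unit vectors. The first $N$ carry labels $y_i\in\RR^{d_y}$. For some integer $k\ge1$,
$$
\lambda:=\lambda_{\min}\big((\langle x_i,x_j\rangle^k)_{i,j\le N}\big)>0.
$$
\end{assumption}

Note that $\lambda\le1$. By Gershgorin's theorem, $\lambda\ge1/2$ if $|\langle x_i,x_j\rangle|\le(2N)^{-1/k}$ for $i\ne j$. Thus some $k$ works whenever no two labelled tokens are parallel. For uniformly random tokens in dimension $d\ge N^{c}$, any fixed $k>2/c$ works with high probability.

Let $n>M$ be the width. We identify the span of the tokens isometrically with a subspace of $\one^\perp\subset\RR^n$, and put $X=\sqrt n\,(x_1,\dots,x_M)$. Then $WX/\sqrt n$ is an ordinary linear embedding.

The parameters are $\theta=(W,\omega,\Wo)$. Here $W=(W_1,\dots,W_p)$ consists of $n\times n$ matrices, $\omega$ is a further vector of any dimension, and $\Wo\in\RR^{d_y\times n}$. Fix $C_0\ge1$. A network is an acyclic computation with at most $C_0$ nodes, where $p\le C_0$. Each node is an $n\times M$ matrix of one of the following forms, with $U,V$ earlier nodes:
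\begin{enumerate}
\item \textbf{Input:} $X$, or a matrix $F(W,\omega)$ whose columns have norm at most $C_0\sqrt n$.
\item \textbf{Linear:} $W_lU/\sqrt n$, or $U+V$, or $JU$ for a fixed matrix $J$ with $\|J\|\le C_0$.
\item \textbf{Activation:} $\sigma(U)$, applied entrywise.
\item \textbf{Mixing:} $UA(W,\omega)$, where the columns of $A\in\RR^{M\times M}$ have $\ell^1$ norm at most $C_0$.
\end{enumerate}
We call the matrices $F$ and $A$ the \emph{free quantities}. They are arbitrary $C^2$ functions of $(W,\omega)$ and may depend on the tokens. No bound on their derivatives is assumed. Let $Q$ be the number of their entries that are not constant in $(W,\omega)$.

Let $\Phi=(\Phi_1,\dots,\Phi_N)$ be the labelled columns of the last node. The outputs, the loss and the iteration are
$$
f_i=\frac{\Wo\Phi_i}{\sqrt n},\qquad
\cL(\theta)=\frac1{2N}\sum_{i=1}^N\|f_i-y_i\|^2,\qquad
\theta^{t+1}=\theta^t-\eta S\nabla\cL(\theta^t).
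$$
The fixed diagonal matrix $0\preceq S\preceq I$ equals the identity on $\Wo$. Plain GD is $S=I$. For $d\le n$, plain GD in the standard parametrization with LeCun initialization corresponds to $S=d/n$ on the embedding and $S=1$ elsewhere.

\subsection{Model Assumptions}
\label{sec:assumptions}

\begin{assumption}[Activation]
\label{as:act}
The function $\sigma:\RR\to\RR$ is not affine. For some $\tau>0$, it extends holomorphically, with bounded derivative, to the strip $|\im z|<2\tau$.
\end{assumption}

This includes GELU, SiLU, softplus, $\tanh$ and the sigmoid.

A matrix $W_l$ is \emph{fresh} for a node if it occurs neither in that node nor in any of its ancestors. Dependence through free quantities does not count as an occurrence.

\begin{assumption}[Nonlinear Path]
\label{as:path}
There is a sequence of nodes from $X$ to the last node in which each step $U\mapsto U'$ is of one of the following types, and at least one step is nonlinear.
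\begin{enumerate}
\item \textbf{Linear or Residual.} $U'=V_1+W_lV_2/\sqrt n$, where $U\in\{V_1,V_2\}$ and $W_l$ is fresh for $V_1,V_2$.
\item \textbf{Nonlinear.} $U'=\sigma(W_lU/\sqrt n+V)$, where $W_l$ is fresh for $U,V$.
\item \textbf{Normalization.} $U'=UA$ or $U'=\Pi UA$, where $A$ is a diagonal mixing matrix with $A_{ii}\ge C_0^{-1}(1+\|U_i\|/\sqrt n)^{-1}$.
\end{enumerate}
\end{assumption}

The side inputs in these steps are arbitrary nodes and may be zero.

\begin{assumption}[Initialization]
\label{as:init}
$W_l^0=\bar W_l+\varsigma\,\Xi_l$, where the $\Xi_l$ are independent standard Gaussian matrices, $C_0^{-1}\le\varsigma\le C_0$, and the $\bar W_l$ are deterministic with $\|\bar W_l\|\le C_0\sqrt n$.
\end{assumption}

Standard initialization is $\bar W=0$. The center $\bar W$ may also be pretrained, or chosen adversarially with knowledge of the data. From now on, constants $c,C>0$ depend only on $C_0,\sigma,k$, and may change from line to line.

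\subsection{Examples of the Model Family}
\label{sec:examples}

\begin{example}
\label{ex:models}
The following networks satisfy Assumption~\ref{as:path} at any fixed depth.
\begin{enumerate}
\item \textbf{Feedforward and Convolutional Networks.} Each layer is a nonlinear step. Its side input collects a bias $W'\one\one^\top/\sqrt n$ and the remaining filter taps $W''UA/\sqrt n$, where $A$ is a constant shift. Here $Q=0$.
\item \textbf{Pre-normalized Multi-Layer Transformers.} Let $\LN(U)=\Pi UA$ with $A_{ii}=(\|\Pi U_i\|^2/n+\epsilon^2)^{-1/2}$ for a fixed $\epsilon>0$. Start from $W_EX/\sqrt n$, apply blocks $U\mapsto U^+$ with separate weights,
\begin{align*}
V&=U+\frac1n\,W_O\sum_{h=1}^HJ_hW_V\LN(U)A_h,\\
U^+&=V+\frac1{\sqrt n}\,W_2\,\sigma\Big(\frac{W_1\LN(V)}{\sqrt n}\Big),
\end{align*}
and end with $\LN$. The number $H$ of heads is fixed, and $J_h$ projects onto the coordinates of head $h$. The matrix $A_h$ is the columnwise softmax, within each sequence and with any mask, of
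$$
\frac{(W_K^h\LN(U))^\top(W_Q^h\LN(U))}{n\sqrt{d_k}}.
$$
The query and key matrices belong to $\omega$. The path runs through $U$, $V$, $\LN(V)$, the activation and $U^+$. For sequences of length $T$, we have $Q\le CMT$.
\item \textbf{Arbitrary Backbones.} Let $F$ be the normalized, zero-padded output of any $C^2$ network with $d_b\le n$ features per token. Take the last node to be $\sigma((W_1X+W_2F)/\sqrt n)$. The backbone may have any depth, width, scaling and initialization. Here $Q\le Md_b$.
\end{enumerate}
\end{example}

\subsection{Main Convergence Theorem}
\label{sec:main}

\begin{theorem}
\label{thm:main}
There is a constant $C$ such that the following holds with
$$
\mu=\frac{\lambda}{\log^Cn},\qquad R=\frac{\sqrt n}{\log^4n}.
$$
Suppose that Assumptions~\ref{as:data}--\ref{as:init} hold, $n\ge C$, and $n\ge(N/\lambda+Q)\log^4n$. With probability at least $1-\exp(-n/\log^3n)$ over $W^0$, the conclusion below holds for all labels and all $\omega^0,\Wo^0,\eta$ that meet these requirements:
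\begin{enumerate}
\item \textbf{Initial Loss.} $8N\cL(\theta^0)<\mu R^2$.
\item \textbf{Learning Rate.} $0<\eta\le1/\mathsf L$, where
$$
\mathsf L=\max\big\{\|\nabla^2\cL(\theta)\|:\ \|\theta-\theta^0\|\le R,\ \cL(\theta)\le2\cL(\theta^0)\big\}.
$$
\end{enumerate}
GD converges to a global minimizer, and for all $t\ge0$,
$$
\cL(\theta^t)\le\Big(1-\frac{\eta\mu}N\Big)^t\cL(\theta^0).
$$
\end{theorem}

The proof has three steps. First, we freeze the free quantities and show that degenerate features have probability $e^{-cn/\log n}$ at a complexified initialization. Second, Theorem~\ref{thm:far} extends nondegeneracy to the whole ball of radius $R$. Third, the failure probability is small enough for a union bound over all values of the free quantities. The details are in Appendix~\ref{app:opt}.

\section{Interpretation of the Convergence Results}

\subsection{A Uniform PL Inequality}

The PL constant in \cite{wang} is positive at each iterate, but may tend to zero. The next theorem bounds it from below.

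\begin{theorem}
\label{thm:PL}
Under the assumptions on the data, model, initialization and width in Theorem~\ref{thm:main}, the following holds with probability at least $1-\exp(-n/\log^3n)$. For every $\theta$ with $\|W-W^0\|_F\le R$, and all labels,
$$
\frac1n\Phi^\top\Phi\succeq\mu I,\qquad
\|\nabla_{\Wo}\cL(\theta)\|_F^2\ge\frac{2\mu}N\cL(\theta).
$$
\end{theorem}

Neither $\omega$ nor $\Wo$ is restricted. The proof is in Appendix~\ref{app:PL}.

\subsection{Scaling of the Width and the Learning Rate}

\begin{corollary}[Standard Initialization]
\label{cor:standard}
Let Assumptions~\ref{as:data}--\ref{as:init} hold. Let $\Wo^0$ be standard Gaussian and independent of $(W^0,\omega^0)$, and let $\|y_i\|^2\le C_0d_y$. If $n\ge C$ and
$$
n\ge\Big(\frac{Nd_y}{\lambda}+Q\Big)\log^Cn,
$$
then, with probability at least $1-1/n$, GD with any $0<\eta\le1/\mathsf L$ converges linearly to zero loss.
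\end{corollary}

The quantity $Nd_y$ is the number of scalar constraints. It is also the width at which \cite{wang} proves stationarity.

\begin{lemma}[Local Smoothness]
\label{lem:smooth}
Suppose that all initial matrices have norm $O(\sqrt n)$. If every free quantity is constant or is the diagonal matrix in $\LN$, then $\mathsf L=O(1+\sqrt{\cL(\theta^0)})$. For the transformer of Example~\ref{ex:models}, $\mathsf L\le n^{O(1)}(1+\sqrt{\cL(\theta^0)})$.
\end{lemma}

In the first case the learning rate is independent of the width. In the second, the number of iterations is polynomial. Both results are proved in Appendix~\ref{app:interp}.

\section{Implications of the Convergence Theory}

\subsection{Comparison with the NTK Regime}

\textbf{Width.} The usual argument bounds the distance travelled by $\sqrt{N/\lambda}$, and hence the change in $\Phi/\sqrt n$ by $N/\sqrt{\lambda n}$. To keep this below $\sqrt\lambda$, it needs $n\gtrsim N^2/\lambda^2$. Theorem~\ref{thm:PL} allows the feature matrix to change by far more than its smallest singular value.

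\textbf{Feature Learning.} Even a small network in our family fails to become lazy as the width grows. Take two orthogonal tokens, and give the first the scalar label $0$. Put $(H_1,H_2)=\tanh(W_1X/\sqrt n)$, and apply one residual attention head:
\begin{gather*}
z=\frac{(W_QH_1)^\top W_K(H_2-H_1)}{n^{3/2}},\qquad \alpha=\frac1{1+e^{-z}},\\
\Phi_1=H_1+\frac{W_2\big((1-\alpha)H_1+\alpha H_2\big)}{\sqrt n}.
\end{gather*}
The hidden matrices are $n\times n$, all weights are initialized as standard Gaussians, and $S=I$.

\begin{proposition}
\label{prop:nonlazy}
There is $c>0$ such that, for all large $n$ and all $0<\eta\le c$, with probability at least $1/2$, some iterate satisfies $|\alpha^t-\alpha^0|\ge c$ and $\|\Phi_1^t-\Phi_1^0\|\ge c\|\Phi_1^0\|$.
\end{proposition}

The proof is in Appendix~\ref{app:interp}.

\subsection{Global Minimum}

Theorem~\ref{thm:PL} does not refer to an algorithm. Every stationary point with $\|W-W^0\|_F\le R$ has zero loss, whatever its attention patterns. The width and radius in the bound on $\Phi^\top\Phi$ are optimal up to logarithms when $\lambda\asymp1$ and $Q=O(N)$. Indeed, $\Phi$ cannot have rank $N$ if $n<N$. In a feedforward network, a rank-one change of the first layer, of norm $O(\sqrt n)$, gives two inputs identical features.

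\section{Discussions}

Theorem~\ref{thm:far} turns the genericity of nondegenerate parameters into a distance estimate, and this distance suffices for global convergence. The inequality applies to any model for which \eqref{eq:rare} can be verified.

The convergence theorem has limitations. Its constants and logarithmic exponent depend on the depth. ReLU is excluded, and so are repeated labelled tokens. A narrow residual stream is covered only with the skip connection of Example~\ref{ex:models}, so we do not treat every architecture in \cite{wang}. The width is nearly linear, but the parameter count is not. Finally, although the free quantities move without restriction, the wide matrices move by at most an inverse polylogarithmic fraction of their spectral scale. Noiseless convergence in the full maximal-update regime remains open.

\appendix

\section{Preliminary Properties: Proof of Theorem~\ref{thm:far}}
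\label{app:far}

We estimate the Gaussian-weighted volume of the graph of $u$ in two ways. It is bounded below near every point of the graph, and it is small on average where $u$ is small. Functions carrying the factor $\one_{\rho<2}$ are extended by zero outside $\Omega$.

\subsection{Lower Bound at a Point}

\begin{lemma}
\label{lem:mono}
Let $\theta\in\Omega_0$, $0<s^2\le4/B$ and $z=\theta+s\zeta$. Then
$$
\EE\Big[\one_{\rho(z)<2}\,\det\big(I+s^2Du(z)^*Du(z)\big)\,e^{-\|u(z)-u(\theta)\|^2}\Big]\ge\frac1{64}.
$$
\end{lemma}

\begin{proof}
The graph $\Gamma=\{(z,su(z)):z\in\Omega\}$ carries the K\"ahler metric $g=I+s^2Du^*Du$. Its volume element is $\det g$ times Lebesgue measure, and its Laplacian is $\Delta_\Gamma\phi=4\tr(g^{-1}\cH\phi)$. Since $g\succeq I$ and $\cH\rho\succeq0$, we have $\Delta_\Gamma\rho\le B$.

Let $q=\|z-\theta\|^2+s^2\|u(z)-u(\theta)\|^2$ be the squared ambient distance to the point above $\theta$. Then $\cH q=g$, so $\Delta_\Gamma q=4P$. Also $\|\nabla_\Gamma q\|^2\le4q$. Hence $K_t=(4\pi t)^{-P}e^{-q/(4t)}$ satisfies
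$$
\Delta_\Gamma K_t=\Big(\frac{\|\nabla_\Gamma q\|^2}{16t^2}-\frac Pt\Big)K_t\le\Big(\frac q{4t^2}-\frac Pt\Big)K_t=\partial_tK_t.
$$
For $0\le t\le1/B$, the cutoff $\chi_t=(1+Bt-\rho)_+^3$ is $C^2$ and compactly supported. It satisfies $(\partial_t+\Delta_\Gamma)\chi_t\ge0$. Integration by parts gives
$$
\frac{d}{dt}\int_\Gamma\chi_tK_t\ge\int_\Gamma\big(\partial_t\chi_t+\Delta_\Gamma\chi_t\big)K_t\ge0.
$$
As $t\downarrow0$, the integral $\int_\Gamma\chi_tK_t$ tends to $\chi_0(\theta)\ge1/8$. Take $t=s^2/4$ and use $\chi_t\le8\cdot\one_{\rho<2}$.
\end{proof}

\subsection{Upper Bound on Average}

We use the smooth case of the comparison principle \cite{bt}. Let $O\subset\CC^\nu$ be bounded and open. If $v,w$ are smooth and psh near $\bar O$, and $w\ge v$ on $\partial O$, then
\begin{equation}
\label{eq:BT}
\int_{O\cap\{w<v\}}\det\cH v\le\int_{O\cap\{w<v\}}\det\cH w.
\end{equation}

\begin{lemma}
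\label{lem:CLN}
Let $h$ be smooth and psh on $\Omega$, with $0\le h\le2\Lambda$. Let $0<s\le1$, $Z=\theta^0+s\zeta$ and $1\le j\le P$. Then
$$
I_j:=\EE\big[\one_{\rho(Z)<2}\;j!\,e_j(\cH h(Z))\big]\le P^5\big(10^4B\Lambda/s\big)^{j+2}.
$$
\end{lemma}

\begin{proof}
Translate so that $\bar\theta=0$. The real and imaginary parts of $Z$ are then independent centered Gaussians, with coordinate variances $s_1^2=1+s^2/2$ and $s_2^2=s^2/2$.

\emph{A random section.} Let $\nu=j+2$, and let $Y$ be a real standard Gaussian $P\times\nu$ matrix. For $t\in\CC^\nu$ with $Yt\in\Omega$, put
$$
\phi(t)=h(Yt)+\|t\|^2,\qquad\psi(t)=\rho(Yt)+\|t\|^2/4.
$$
The set $\{\psi\le4\}$ is compact, and on it $\|t\|\le4$ and $0\le\phi\le18\Lambda$. Apply \eqref{eq:BT} to $O=\{\psi<4\}$, $v=\phi-18\Lambda$ and $w=18\Lambda(\psi-4)$. Since $\{\psi<3\}\subseteq\{w<v\}$,
\begin{equation}
\label{eq:section}
\int_{\psi<3}\det\cH\phi\le(18\Lambda)^\nu\int_{\psi<4}\det\cH\psi.
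\end{equation}
We take expectations over $Y$ and use Tonelli's theorem. For almost every $t$, the vectors $\re t$ and $\im t$ are linearly independent. Choose a real orthonormal basis whose first two vectors span them. In this basis $Y=(Y_1,Y_2,Y')$. The pair $(Y_1,Y_2)$ determines $Yt$, and $Y'$ is an independent Gaussian $P\times j$ matrix. Let $v_r$ be the volume of the unit ball in $\RR^r$.

\emph{The right side.} Hadamard's inequality gives $\det\cH\psi\le\prod_{l=1}^\nu(1+Y_l^\top\cH\rho(Yt)Y_l)$. Given $Y_1,Y_2$, the last $j$ factors are independent, each with mean at most $1+B$. Each of the first two is at most $1+B\|Y_l\|^2$. The expected right side of \eqref{eq:section} is therefore at most
$$
(18\Lambda)^\nu\cdot(2B)^\nu P^2\cdot16^\nu v_{2\nu}=(576B\Lambda)^\nu P^2v_{2\nu}.
$$

\emph{The left side.} Write $A=\cH h(Yt)$. Expansion in principal minors gives
$$
\det\cH\phi=\det(I+Y^\top AY)\ge\det(Y'^\top AY').
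$$
Distinct maximal minors of $Y'$ are uncorrelated, and each has second moment $j!$. So Cauchy--Binet gives $\EE_{Y'}\det(Y'^\top AY')=j!\,e_j(A)$.

Let $\mathcal T$ consist of the points $t=s_1a+is_2b$ for which the Gram matrix of $a,b\in\RR^\nu$ lies between $I$ and $(1+1/P)I$. On $\mathcal T$ we have $\|t\|^2\le4$, so $\rho(Yt)<2$ implies $\psi<3$. Moreover, the density of $Yt$ is at least $(1+1/P)^{-P}\ge e^{-1}$ times that of $Z$. The expected left side of \eqref{eq:section} is thus at least $e^{-1}\mathrm{vol}(\mathcal T)I_j$.

Put $\varepsilon=1/(3P)$. The Gram condition holds if $\|a\|^2,\|b\|^2\in[1+\varepsilon,1+2\varepsilon]$ and the cosine of their angle has modulus at most $\varepsilon/2$. Each shell has volume at least $\varepsilon v_\nu$. Since $\nu\ge3$, the cosine of a uniform direction has a symmetric unimodal density on $[-1,1]$. The angle condition therefore has probability at least $\varepsilon/2$. Using $v_\nu^2\ge v_{2\nu}$ and $s_1s_2\ge s/2$, we get
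$$
\mathrm{vol}(\mathcal T)\ge\frac{(s/2)^\nu v_{2\nu}}{54P^3}.
$$
Hence $I_j\le54e\,P^5(1152B\Lambda/s)^\nu$, which implies the claim.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:far}]
For $0\le j\le P$, define
$$
F_j=\one_{\rho<2}\;s^{2j}e_j(Du^*Du)\,e^{-\|u\|^2/2}.
$$
Since $e_j(A)\le(\tr A)^j$ for $A\succeq0$, we have
\begin{equation}
\label{eq:small-j}
F_j\le e^{2j\Lambda},\qquad\EE F_j(Z)\le e^{2j\Lambda-E}.
\end{equation}

For $j\ge1$, let $h=\log(1+\|u\|^2/(4j))$. Then $0\le h\le2\Lambda$, and
$$
\cH h=\frac{Du^*\big[(4j+\|u\|^2)I-uu^*\big]Du}{(4j+\|u\|^2)^2}\succeq\frac{Du^*Du}{4j\,(1+\|u\|^2/(4j))^2}.
$$
The function $e_j$ is monotone on positive semidefinite matrices. Also $(1+\|u\|^2/(4j))^{2j}\le e^{\|u\|^2/2}$ and $j^j\le e^jj!$. Therefore $F_j\le(4es^2)^j\,\one_{\rho<2}\,j!\,e_j(\cH h)$. Choose $C_1=4e^5\cdot10^4$. Lemma~\ref{lem:CLN} gives, with an absolute constant $C'$,
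\begin{equation}
\label{eq:large-j}
\EE F_j(Z)\le P^5(10^4B\Lambda/s)^2\,e^{-4j}\le e^{C'\Lambda-4j}.
\end{equation}
Using \eqref{eq:small-j} for $j\le E/(8\Lambda)$ and \eqref{eq:large-j} otherwise, we obtain
\begin{equation}
\label{eq:all-j}
e^{2j}\,\EE F_j(Z)\le e^{C'\Lambda-E/(4\Lambda)}\qquad(0\le j\le P).
\end{equation}

Now fix $\theta^0$, and suppose that a point $\theta$ as in the theorem exists. We have $\det(I+A)=\sum_je_j(A)$ and $\|u-u(\theta)\|^2\ge\|u\|^2/2-\kappa^2$. Lemma~\ref{lem:mono} thus gives
$$
1\le64\,e^{\kappa^2}\sum_j\EE_\zeta F_j(\theta+s\zeta).
$$
The density of $\theta+s\zeta$ relative to $\theta^0+s\zeta$ has $L^{\Lambda+1}$ norm $\exp(\Lambda\|\theta-\theta^0\|^2/s^2)$. Apply H\"older's inequality with $r=1+1/\Lambda$, noting that $F_j^r\le e^{2j}F_j$:
$$
1\le64\,e^{\kappa^2+\Lambda R^2/s^2}\sum_j\big(e^{2j}\,\EE_\zeta F_j(\theta^0+s\zeta)\big)^{1/r}.
$$
The right side no longer involves $\theta$, so its expectation over $\theta^0$ bounds the required probability. Jensen's inequality, \eqref{eq:all-j}, $1/2\le1/r\le1$ and $P+1\le2e^\Lambda$ complete the proof.
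\end{proof}

\section{Optimization: Proof of Theorem~\ref{thm:main}}
\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Theorem~\ref{thm:PL}. Put $m=\sqrt{2\mu/N}$, $\cL_t=\cL(\theta^t)$ and $g_t=S^{1/2}\nabla\cL(\theta^t)$. Let $\mathcal K$ be the set in the definition of $\mathsf L$. We prove by induction that
$$
\cL_t\le\cL_0,\qquad\sum_{t'<t}\|\theta^{t'+1}-\theta^{t'}\|\le\frac4m\big(\sqrt{\cL_0}-\sqrt{\cL_t}\big).
$$
If $\cL_t=0$, the iteration has stopped. Otherwise $\|g_t\|\ge m\sqrt{\cL_t}>0$, because $4\sqrt{\cL_0}/m<R$.

Let $\theta(h)=\theta^t-hS\nabla\cL(\theta^t)$ for $0\le h\le\eta$. As long as this segment stays in $\mathcal K$, Taylor's formula gives $\cL(\theta(h))\le\cL_t-h\|g_t\|^2/2$. Consequently,
$$
\|\theta(h)-\theta^t\|\le h\|g_t\|\le\frac{2(\cL_t-\cL(\theta(h)))}{m\sqrt{\cL_t}}\le\frac4m\big(\sqrt{\cL_t}-\sqrt{\cL(\theta(h))}\big).
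$$
So $\|\theta(h)-\theta^0\|<R$ and $\cL(\theta(h))<2\cL_0$, and the segment never reaches the boundary of $\mathcal K$. Taking $h=\eta$ closes the induction and gives $\cL_{t+1}\le(1-\eta\mu/N)\cL_t$. The trajectory has finite length, so it converges to a point of zero loss.
\end{proof}

It remains to prove Theorem~\ref{thm:PL}. Write $\ell=\log n$, and take $n$ large. The width condition gives $N+Q\le n/\ell^4$ and $\lambda\ge1/n$.

We may assume $\varsigma=1$. To see this, divide $W$ by $\varsigma$ and multiply the argument of each trainable matrix by $\varsigma$; on the path, this inserts normalization steps. Only the constants change, provided that we prove the result for the radius $R'=R/\varsigma\le CR$.

Put $K=C_0+4$. Let $\cA$ be the set of values taken by the tuple of free quantities at real parameters with $\max_l\|W_l\|\le K\sqrt n$. This set is deterministic. For $\mathbf A\in\cA$, \emph{freeze} the free quantities at $\mathbf A$. Every node is then a function of $W$ alone, and we denote the features by $\Phi_{\mathbf A}(W)$. In the next two subsections $\mathbf A$ is fixed, and all bounds are uniform in it.

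\subsection{A Regular Domain for the Network}

Let $P=pn^2$. Define $\Omega\subset\CC^P$ by requiring that $\max_l\|W_l\|<40K\sqrt n$ and that, as the nodes are evaluated in order, every argument $z$ of $\sigma$ satisfies $|\im z|<\tau$. This set is open, and all nodes are holomorphic on it.

\begin{lemma}
\label{lem:domain}
On $\Omega$, every column of every node satisfies $\|U_i\|\le C\sqrt n$ and $\|DU_i\|\le C$. There is a function $\rho$ such that $(\Omega,\rho)$ is $C\ell$-regular and its core contains all real $W$ with $\max_l\|W_l\|\le K\sqrt n$.
\end{lemma}

\begin{proof}
The bounds follow by induction over the nodes. The differential of $W_lU_i/\sqrt n$ is $(dW_l\,U_i+W_l\,dU_i)/\sqrt n$. The activation is Lipschitz on the strip. A mixed column is a combination of columns whose coefficients have $\ell^1$ norm at most $C_0$.

For a family of $m\ge2$ real parts $\varphi_a$ of holomorphic functions, put
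$$
\mathrm{smax}(\varphi_a)=\beta^{-1}\log\sum_ae^{\beta\varphi_a},\qquad\beta=8\log m.
$$
This lies between $\max_a\varphi_a$ and $\max_a\varphi_a+1/8$. It is a convex function of pluriharmonic functions, and hence psh. Since $\Delta\varphi_a=0$, its Laplacian is at most $\beta\max_a\|\nabla\varphi_a\|^2$.

Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\CC^n$, with $|\mathcal N|\le9^{2n}$. Put $\rho=\rho_1+\rho_2$, where
$$
\rho_1=\mathrm{smax}\Big(\frac{\re(a^*W_lb)}{4K\sqrt n}:\ l\le p,\ a,b\in\mathcal N\Big),\qquad
\rho_2=\mathrm{smax}\Big(\pm\frac{5\im z}\tau\Big),
$$
and $z$ ranges over the at most $C_0n^2$ scalar arguments of $\sigma$. Then $\Delta\rho_1\le C$ and $\Delta\rho_2\le C\ell$. Moreover,
$$
\rho_1\ge\frac{\max_l\|W_l\|}{8K\sqrt n},\qquad\rho_2\ge\frac{5\max|\im z|}\tau.
$$
On $\{\rho\le4\}$ we therefore have $\|W_l\|\le32K\sqrt n$ and $|\im z|\le4\tau/5$. These bounds pass to limits, one node at a time, so $\{\rho\le4\}$ is compact. At the stated real points, $\rho\le1/4+1/8+1/8$.
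\end{proof}

The column bound also shows that, for $\mathbf A\in\cA$, each normalization on the path has diagonal entries at least $c$.

\subsection{Degenerate Features Are Rare}

Let $s\asymp\ell^{-2}$ be the value in Theorem~\ref{thm:far} for $B=C\ell$ and $\Lambda=3\ell$. Put $Z=W^0+s\zeta$.

\begin{lemma}
\label{lem:rare}
With $\gamma^2=\lambda\ell^{-C}$ for a suitable $C$,
$$
\PP\Big(Z\in\Omega,\ \lambda_{\min}\big(\Phi_{\mathbf A}(Z)^*\Phi_{\mathbf A}(Z)/n\big)<\gamma^2\Big)\le e^{-cn/\ell}.
$$
\end{lemma}

\begin{proof}
Evaluate all nodes at $Z$, keep their labelled columns, and put $G(U)=U^*\Pi U/n$. We follow $G$ along the path of Assumption~\ref{as:path}, using small-ball estimates and nets.

For a step with fresh matrix $Z_l=\bar W_l+\Xi+s\zeta_l$, condition on all other matrices. This fixes the two inputs of the step. We may assume that they are defined and have columns of norm at most $C\sqrt n$, since otherwise $Z\notin\Omega$. Each conclusion below holds on $\{Z\in\Omega\}$, outside an event of conditional probability at most $e^{-cn/\ell}$.

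\emph{Step 1: a linear or residual step gives $G(U')\succeq c\,G(U)$.}

Consider the subspace $\{(\Pi V_1r,V_2r):r\in\CC^N\}$ and the map $T(a,b)=a+\Pi Z_lb/\sqrt n$. On $\Omega$, $\|T\|\le K':=1+40K$. Fix a unit vector $(a,b)$ in the subspace.

If $\|b\|\le1/(4K')$, then $\|T(a,b)\|\ge1/2$ on $\Omega$. Otherwise $\re b$ or $\im b$ has norm at least $1/(8K')$. Given $\zeta_l$, the corresponding part of $T(a,b)$ is Gaussian with covariance at least $(c/n)\Pi$. Bounding its density gives $\PP(\|T(a,b)\|\le t)\le(Ct)^{n-1}$. This is at most $e^{-n}$ for a small constant $t<1/2$.

A $t/(2K')$-net of the unit sphere of the subspace has at most $C^N$ points. A union bound gives
$$
\|\Pi U'r\|^2\ge c\big(\|\Pi V_1r\|^2+\|V_2r\|^2\big)\qquad\text{for all }r,
$$
which proves the assertion.

\emph{Step 2: a nonlinear step.} We prove the following. Let $\mathcal I\subseteq\{1,\dots,N\}$, and let $G_{\mathcal I}$ denote the principal submatrix. Suppose that $G_{ii}(U)\ge\ell^{-a}$ for all $i$, and $G_{\mathcal I}(U)^{\circ k}\succeq\lambda'I$ with $\lambda'\ge n^{-2}$. Then
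\begin{equation}
\label{eq:nonlinear}
G_{\mathcal I}(U')\succeq\lambda'\ell^{-a'}I,
\end{equation}
where $a'$ depends only on $a,C_0,\sigma,k$.

Put $h_i=U_i/\sqrt n$, so that $\ell^{-a/2}\le\|h_i\|\le C$. The matrix $H=(h_i^*h_{i'})_{i,i'\in\mathcal I}$ dominates $G_{\mathcal I}(U)$. By the Schur product theorem, $H^{\circ k}\succeq\lambda'I$. The arguments of $\sigma$ in row $j$ are
$$
z_{ji}=b_{ji}+\xi_j^\top h_i+s\,\zeta_j^\top h_i,\qquad b=\bar W_lU/\sqrt n+V.
$$
Here $\xi_j$ and $\zeta_j$ are independent real and complex standard Gaussians, and $\sum_j|b_{ji}|^2\le Cn$.

Fix a unit vector $r\in\CC^{\mathcal I}$ and a number $v\in\CC$. Call row $j$ a \emph{success} if $|\im z_{ji}|\ge\tau$ for some $i\in\mathcal I$, or if
$$
\Big|\sum_ir_i\sigma(z_{ji})-v\Big|\ge\kappa_0:=\sqrt{\lambda'}\,\ell^{-a''}.
$$
The constant $a''$ is chosen below, and $\kappa_0\ge n^{-2}$ for large $n$. At least half of the rows satisfy $\sum_i|r_i|^2|b_{ji}|^2\le C$. We claim that each of these succeeds with probability at least $c/\ell$.

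Fix such a row, drop the index $j$, and put $w_i=b_i+\xi^\top h_i$. Draw $i$ with probability $|r_i|^2$, independently of $\xi$. Then $\EE|w_i|^2\le C$, so $|w_i|\le C'$ with probability at least $7/8$. Assumption~\ref{as:act} implies that $\sigma$ is not a polynomial. Thus $\sigma^{(k)}$ has finitely many zeros, each of finite order, in the compact set $\{|w|\le C',\ |\im w|\le\tau\}$.

The real or the imaginary part of $w_i$ is Gaussian with variance at least $\|h_i\|^2/2$. For a small constant $c$, the probability that $w_i$ lies within $c\|h_i\|$ of one of these zeros is therefore at most $1/8$. So, for some constant $a_1$, with probability at least $3/4$ over $(i,\xi)$,
$$
|\im w_i|\ge\tau\qquad\text{or}\qquad|\sigma^{(k)}(w_i)|\ge\ell^{-a_1}.
$$
By Markov's inequality, with probability at least $1/2$ over $\xi$, the indices with this property carry at least half of $\sum_i|r_i|^2$. Fix such a $\xi$.

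If $|\im w_i|\ge\tau$ for some $i\in\mathcal I$, the row succeeds with probability at least $1/2$, by the symmetry of $\zeta$. Otherwise the vector $\varrho_i=r_i\sigma^{(k)}(w_i)$ satisfies $\|\varrho\|^2\ge\ell^{-2a_1}/2$. Consider the function of one complex variable
$$
g(t)=\sum_ir_i\,\sigma(w_i+ts\,\zeta^\top h_i)-v=\sum_{q\ge0}g_qt^q.
$$
Its $k$th coefficient is $g_k=\frac{s^k}{k!}\sum_i\varrho_i(\zeta^\top h_i)^k$, and
$$
\EE|g_k|^2=\frac{s^{2k}}{k!}\,\varrho^*H^{\circ k}\varrho\ge8\kappa_0^2
$$
if $a''$ is large enough. Gaussian hypercontractivity gives $\EE|g_k|^4\le9^k(\EE|g_k|^2)^2$. By the Paley--Zygmund inequality, $|g_k|\ge2\kappa_0$ with probability at least $9^{-k}/4$.

Except with probability $Ne^{-c\ell^4}$, we also have $\max_is|\zeta^\top h_i|\le\tau/3$. Then $g$ is holomorphic on $|t|<3$, and $|g(t)-g(0)|\le C\sqrt N$ there. Cauchy's estimate gives $|g_q|\le C\sqrt N\,2^{-q}$ for $q\ge1$. With $D=\lceil10\ell\rceil>k$,
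$$
\frac1D\sum_{t^D=1}t^{-k}g(t)=g_k+g_{k+D}+\cdots=g_k+O(n^{-6}).
$$
So, with probability at least $c$, some $D$th root of unity $t$ has $|g(t)|\ge\kappa_0$. For that $t$, the row succeeds with $t\zeta$ in place of $\zeta$. Each $t\zeta$ has the law of $\zeta$, so the success probability is at least $c/D$. This proves the claim.

The rows are independent. By Chernoff's bound, at least $cn/\ell$ of them succeed, except with probability $e^{-cn/\ell}$. On $\Omega$ no argument leaves the strip $|\im z|<\tau$, and hence
$$
\|U'r-v\one\|\ge\kappa_0\sqrt{cn/\ell}.
$$
On $\Omega$ we have $\|U'\|\le C\sqrt{nN}$, and $\Pi U'r=U'r-v\one$ for some $|v|\le C\sqrt N$. An $n^{-4}$-net of the relevant pairs $(r,v)$ has $e^{CN\ell}$ points, and passing to it costs an error $O(n^{-3})$. Since $N\ell\le n/\ell^3$, a union bound proves \eqref{eq:nonlinear}.

\emph{Step 3: induction along the path.} We maintain
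$$
\min_iG_{ii}\ge\ell^{-a},\qquad G^{\circ k}\succeq\lambda\ell^{-a}I,
$$
where the constant $a$ may increase at each step. For $X$, this is Assumption~\ref{as:data}, since $\Pi X=X$. Linear and residual steps preserve it, by Step~1 and the Schur product theorem. A normalization replaces $G$ by $AGA$ with $A\succeq cI$ diagonal, and also preserves it.

At a nonlinear step, apply \eqref{eq:nonlinear} to each singleton and to the full index set. This gives $G_{ii}\ge\ell^{-a'}$ and $G\succeq\lambda\ell^{-a'}I$. The Schur product theorem then gives $G^{\circ k}\succeq\lambda_{\min}(G)\min_iG_{ii}^{k-1}\,I$.

From the first nonlinear step onward, the bound $G\succeq\lambda\ell^{-a}I$ is maintained as well. At the last node, $\Phi^*\Phi/n\succeq G$. We have used $O(N)$ exceptional events, so the lemma follows.
\end{proof}

\subsection{Lower Bound of the Gradient}
\label{app:PL}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
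Fix $\mathbf A\in\cA$ and a unit vector $r\in\RR^N$. Put $u(W)=\Phi_{\mathbf A}(W)r/\gamma$. We have $\gamma\ge1/n$, and $Du$ has rank at most $n$. Lemma~\ref{lem:domain} thus gives $\|u\|,\|Du\|_F\le Cn^2$ on $\Omega$, so $\Lambda=3\ell$ is admissible in Theorem~\ref{thm:far}. By Lemma~\ref{lem:rare},
$$
\EE\big[\one_\Omega(Z)e^{-\|u(Z)\|^2/2}\big]\le e^{-cn/\ell}+e^{-n/2}.
$$
Thus \eqref{eq:rare} holds with $E=cn/\ell$.

Apply Theorem~\ref{thm:far} with radius $R'$ and $\kappa^2=n/\ell^3$. The positive terms in its exponent are $O(n/\ell^3)$, while $E/(8\Lambda)\ge cn/\ell^2$. Except with probability $e^{-cn/\ell^2}$,
\begin{equation}
\label{eq:fixed}
\|\Phi_{\mathbf A}(W)r\|>\gamma\kappa
\end{equation}
for all real $W$ with $\|W-W^0\|_F\le R'$ and $\max_l\|W_l\|\le K\sqrt n$. The last condition holds on the whole ball when $\max_l\|\Xi_l\|\le3\sqrt n$, which fails with probability at most $pe^{-n/2}$.

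Take an $n^{-6}$-net of the unit sphere of $\RR^N$, and an entrywise $n^{-6}$-net of $\cA$ contained in $\cA$. There are at most $e^{C(N+Q)\ell}\le e^{Cn/\ell^3}$ pairs. With probability at least $1-e^{-n/\ell^3}$, \eqref{eq:fixed} therefore holds on the whole ball for all these pairs.

For real $W$ in the ball, induction over the nodes shows that changing the entries of $\mathbf A$ by at most $\varepsilon$ changes each column by at most $CM\sqrt n\,\varepsilon$. Also $\|\Phi_{\mathbf A}(W)\|\le Cn$. Passing to the nets thus changes the left side of \eqref{eq:fixed} by $O(n^{-4})$. Hence $\|\Phi_{\mathbf A}(W)r\|\ge\gamma\kappa/2$ for all $W$ in the ball, all $\mathbf A\in\cA$, and all unit $r$.

The actual features at $\theta$ are $\Phi_{\mathbf A}(W)$ with $\mathbf A=\mathbf A(W,\omega)\in\cA$. Therefore $\Phi^\top\Phi/n\succeq\gamma^2(4\ell^3)^{-1}I\succeq\mu I$. Finally, let $\mathcal R$ have columns $f_i-y_i$. Then
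$$
\|\nabla_{\Wo}\cL\|_F^2=\frac{\|\mathcal R\Phi^\top\|_F^2}{N^2n}\ge\frac{\mu\|\mathcal R\|_F^2}{N^2}=\frac{2\mu}N\cL.
$$
\end{proof}

\section{Interpretation of the Convergence Theorem}
\label{app:interp}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
Outside an event of probability $pe^{-n/2}$, Lemma~\ref{lem:domain} gives $\|\Phi_i^0\|\le C\sqrt n$. Conditionally on the features, each $f_i$ is a centered Gaussian with covariance at most $CI$. So $\cL(\theta^0)\le C(d_y+\log n)$ with probability at least $1-n^{-2}$. The width condition now implies the hypotheses of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Call a vector-valued function of $\theta$ \emph{tame} if, on the ball, its norm is $O(\sqrt n)$ and its first two derivatives have operator norm $O(1)$. The product rule shows that linear nodes and constant mixing preserve tameness. Activations preserve it because $\sigma'$ and $\sigma''$ are bounded on $\RR$, and an entrywise product satisfies $\|a\odot b\|\le\|a\|\|b\|$.

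If $U_i$ is tame, the scalar $(\|\Pi U_i\|^2/n+\epsilon^2)^{-1/2}$ is bounded and its first two derivatives are $O(n^{-1/2})$. So $\LN$ preserves tameness. In the first case, the outputs $f_i$ therefore have bounded first and second derivatives, and
$$
\|\nabla^2\cL\|\le\frac CN\sum_i\big(1+\|f_i-y_i\|\big)\le C(1+\sqrt{\cL}).
$$
For the transformer, the first two derivatives of softmax are bounded. Each of the finitely many operations then preserves polynomial bounds in $n$ on values and on the first two derivatives. The same computation gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonlazy}]
Write $\Phi_1=\Psi_0+\alpha\Psi_1$, where $\Psi_0=H_1+W_2H_1/\sqrt n$ and $\Psi_1=W_2(H_2-H_1)/\sqrt n$. Put $F_j=\Wo\Psi_j/\sqrt n$, so that the output is $f=F_0+\alpha F_1$.

With probability $1-o(1)$, all initial matrices have norm at most $3\sqrt n$. Then $\Psi_0$, $\Psi_1$, $W_QH_1/\sqrt n$ and $W_K(H_2-H_1)/\sqrt n$ are tame. Hence $z,F_0,F_1$ have bounded first and second derivatives on the unit ball around $\theta^0$.

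At initialization, the law of large numbers shows that $H_1$, $\Psi_1$ and $W_K(H_2-H_1)/\sqrt n$ have norms of order $\sqrt n$. So does $\Phi_1$, because its component along $H_1$ is $\|H_1\|$ plus a conditionally Gaussian term of bounded variance. It follows that $\|\nabla z\|\ge\|\nabla_{W_Q}z\|_F\ge c$.

Conditioning on everything except $W_Q$, or except $\Wo$, shows that $z,F_0,F_1,f$ are centered Gaussians of bounded variance. The variances of $F_1$ and $f$ are also bounded below. Since $z$ does not involve $\Wo$, the quantity
$$
\langle\nabla z,\nabla F_j\rangle=\Wo(D\Psi_j\nabla z)/\sqrt n
$$
is conditionally a centered Gaussian of variance $O(1/n)$. Thus, for suitable constants and with probability at least $1/2$, the values $z,F_0,F_1$ are bounded and
$$
|\langle\nabla z,\nabla\cL\rangle|=|f|\,\big|\alpha(1-\alpha)F_1\|\nabla z\|^2+O(n^{-1/2})\big|\ge c\quad\text{at }\theta^0.
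$$
On this event, $\nabla\cL$ and $\nabla z$ are bounded and Lipschitz on the unit ball, uniformly in $n$. For small $\varepsilon=t\eta$, we therefore have $\theta^t=\theta^0-\varepsilon\nabla\cL(\theta^0)+O(\varepsilon^2)$ and $|z^t-z^0|\ge c\varepsilon-C\varepsilon^2$.

Choose a small constant $\varepsilon_0$. For $\eta\le\varepsilon_0$, there is a $t$ with $t\eta\in[\varepsilon_0,2\varepsilon_0]$. At this iterate $|\alpha^t-\alpha^0|\ge c$, and $\Phi_1^t-\Phi_1^0=(\alpha^t-\alpha^0)\Psi_1^0+O(1)$ has norm at least $c\sqrt n$.
\end{proof}

\end{document}
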